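# Generic Identifiability under Finite-Memory Behaviour Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A behaviour policy that avoids certain actions after certain histories leaves part of a non-Markovian environment untested. We ask what such a policy identifies within the class of all $n$-state episodic POMDPs. We allow any finite sets $A$ of actions and $O$ of observations, and any policy with recurrent finite memory, including deterministic ones. The answer is governed by the least cycle rank $r$ of a folded quotient of the policy's memory graph. For almost every POMDP the number of unidentified parameters is $(|A||O|-r)n^2+O(n)$, and it stays bounded when $r=|A||O|$. One quotient of least rank, the *closure*, is computable in polynomial time. For large $n$ the data determine the likelihood of every history the closure spells, whether or not the policy can generate it. When the quotient of least rank is unique, this characterizes the recurrent finite-memory target policies whose laws are identified. We also show that a deterministic policy needs exactly $\lceil(|A||O|-1)/(|O|-1)\rceil$ memory states to identify almost every POMDP of every size.

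## 1 Introduction

Offline learning in a non-Markovian environment starts from a corpus gathered under a fixed behaviour policy. Guarantees for Regular Decision Processes (RDPs) assume that this policy distinguishes the states of the environment (Cipollone et al., 2023; Deb et al., 2024). Guarantees for partially observable Markov decision processes (POMDPs) typically assume that it randomizes over all actions (Azizzadenesheli et al., 2016; Zhang and Jiang, 2025). An operating rule need satisfy neither assumption.

Murjani and Patel (2026) decide whether a policy separates two given RDPs, and leave open whether it identifies a model within an implicitly specified class. Their example is a freight planner who avoids a lane for one period after a late delivery. The planner never ships on the lane just after a delay, so the records seem silent on what that would do.

Within a class of models this conclusion can fail. A POMDP applies the same matrix whenever a given action is followed by a given observation. The corpus measures that matrix in several contexts, and the measurements must agree. We shall see that a planner who avoids the lane for *three* periods identifies almost every large POMDP, including the effect of the shipment that is never sent. The one-period planner leaves about $n^2$ parameters undetermined.

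The difference is explained by one integer attached to the policy. Merge vertices of its memory graph until no two edges with the same label leave or enter the same vertex, and let $r$ be the least cycle rank that can result. The data leave $(|A||O|-r)n^2+O(n)$ parameters of a generic POMDP undetermined (Theorem 7).

Our main result says what the data do determine. Every $n$-state model consistent with them agrees with the truth on all paths of a particular quotient of least rank (Theorem 8). The statement is exact and global, so it also excludes isolated alternatives far from the truth. It yields a criterion for off-policy evaluation without overlap (Corollary 9), and the quotient is computable in time independent of $n$ (§5.2).

The criterion is necessary and sufficient when the quotient of least rank is unique. When several quotients tie, our results are incomplete (§8).

## 2 Related Work

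**Offline guarantees.** RDPs were introduced by Brafman and De Giacomo (2019). The closest work to ours is Murjani and Patel (2026), whose notion of $\pi$-equivalence we use. Their procedure takes two models and a policy as input, whereas ours takes the policy alone. Zhang et al. (2026) recover POMDP parameters under policies that randomize after every observation or play random open-loop blocks. Zhang and Jiang (2025) evaluate history-dependent policies under coverage and revealing conditions.

**Identifiability of hidden-state models.** Generic identifiability of hidden Markov models is classical (Petrie, 1969; Allman et al., 2009), and Zubia and Jansen (2026) place the associated decision problems in PSPACE. No policy censors the histories in those settings. For linear systems it is known that sufficiently complex feedback permits identification in closed loop (Gustavsson et al., 1977). Lemma 4 is the usual uniqueness argument for minimal linear representations (Berstel and Reutenauer, 2011). Passing from infinitesimal to global uniqueness at a generic point is an idea from rigidity theory (Connelly, 2005).

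**Free groups and noncommutative rank.** Folded graphs are due to Stallings (1983). The integer $r$ is the least rank of a subgroup of the free group on $A\times O$ that contains the loops of the policy. The function of subspaces in §5 is, up to sign and a constant, the excess of Friedman (2015). The equality of the two minima in Proposition 12 is a linear-algebraic form of a theorem of Jaikin-Zapirain (2024). We prove it directly because we need a refinement. Our proof follows his plan of splitting along a scalar solution, but works in characteristic zero. The link to identification, and Theorem 8 in particular, is the new part.

## 3 Preliminaries

### 3.1 Hidden-state decision processes

Write $\Sigma=A\times O$ and $N=|\Sigma|$. Elements of $\Sigma$ are *letters*, and words over $\Sigma$ are *histories*. The all-ones column is $\mathbf 1$.

**Definition 1 (POMDP).** An $n$-state episodic POMDP $M=(\alpha,B)$ consists of a probability row vector $\alpha$ and nonnegative $n\times n$ matrices $B_x$, $x\in\Sigma$, with $\sum_o B_{(a,o)}\mathbf 1\le\mathbf 1$ for every $a$. The likelihood of $h=x_1\cdots x_k$ is $L_M(h)=\alpha B_h\mathbf 1$, where $B_h=B_{x_1}\cdots B_{x_k}$.

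The entry $B_{(a,o)}(i,j)$ is the probability that action $a$ in state $i$ emits $o$ and leads to state $j$. With the remaining probability the episode ends. Every RDP or POMDP with at most $n$ states has this form.

Let $\mathcal A_n$ be the affine space of all complex pairs $(\alpha,B)$ with $\alpha\mathbf 1=1$. We define $L_M$ on it by the same formula.

**Definition 2 (Generic model).** A point of $\mathcal A_n$, or a tuple of matrices, is *generic* if its free coordinates are algebraically independent over $\mathbb Q$.

Lebesgue-almost every POMDP is generic. A nonzero rational polynomial does not vanish at a generic point. Hence a linear system whose coefficients are rational polynomials in $B$ has its smallest kernel at generic $B$. We use this fact throughout.

### 3.2 Memory graphs and observational equivalence

A history is *supported* by a policy $\pi$ if $\pi$ gives positive probability to each of its actions.

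**Definition 3 (Memory graph).** A *memory graph* $\Gamma=(Z,E,z_0)$ is a finite, strongly connected directed graph with start vertex $z_0$ and a nonempty set $E$ of edges labelled by letters. It *spells* the labels of the paths from $z_0$. It is a memory graph *of* $\pi$ if it spells exactly the histories that $\pi$ supports.

Any finite-state controller whose states are mutually reachable has a memory graph. Write $E_x$ for the edges labelled $x$, and $s(e)$, $t(e)$ for the source and target of an edge. For a model $M$, let
$$\mathcal F_\Gamma(M)=\{M'\in\mathcal A_n: L_{M'}(h)=L_M(h)\text{ for all }h\text{ spelled by }\Gamma\}.$$
These are the models $\pi$-equivalent to $M$, which no corpus collected under $\pi$ can tell from $M$.

We say that $\pi$ *identifies* $M$ if every POMDP in $\mathcal F_\Gamma(M)$ agrees with $M$ on all histories. It *identifies the law of* a target policy $\pi'$ if they all agree with $M$ on the histories that $\pi'$ supports.

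### 3.3 Gauges

**Lemma 4 (Gauges).** *Let $M$ be generic. Then $M'=(\alpha',B')$ lies in $\mathcal F_\Gamma(M)$ if and only if there are invertible matrices $(g_z)_{z\in Z}$ with $\alpha'=\alpha g_{z_0}$ and*
$$g_z\mathbf 1=\mathbf 1,\qquad g_{s(e)}B'_x=B_x\,g_{t(e)}\qquad(z\in Z,\ e\in E_x).\tag{1}$$
*This family, the* gauge *of $M'$, is unique and is a polynomial function of $M'$.*

*Proof.* If a gauge exists, the likelihoods agree by telescoping along a path.

Conversely, fix $z$. Let $h$ label a path from $z_0$ to $z$, and let $w$ label a nonempty cycle at $z$. Let $F_z$ have rows $\alpha B_hB_w^i$ and let $G_z$ have columns $B_w^i\mathbf 1$, for $0\le i<n$. Both are invertible when $\alpha$ is uniform and every $B_x$ is $\operatorname{diag}(1,\dots,n)$, so both are invertible for generic $M$. Define $F'_z$ and $G'_z$ from $M'$ in the same way.

Equivalence gives $F_zG_z=F'_zG'_z$. Hence $g_z=F_z^{-1}F'_z=G_z(G'_z)^{-1}$ is invertible. The first columns of $G_z$ and $G'_z$ give $g_z\mathbf 1=\mathbf 1$. The other equations follow from
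$$F_{s(e)}B_xG_{t(e)}=F'_{s(e)}B'_xG'_{t(e)},\qquad \alpha G_{z_0}=\alpha'G'_{z_0}.$$
Any gauge satisfies $F'_z=F_zg_z$, which gives uniqueness. ∎

The models that agree with $M$ on all histories are therefore the pairs $(\alpha g,g^{-1}Bg)$ with $g\mathbf 1=\mathbf 1$, a family of dimension $n^2-n$. We define the *number of unidentified parameters* as
$$u_n(\Gamma)=\dim\mathcal F_\Gamma(M)-(n^2-n).$$

**Lemma 5 (The set of alternatives).** *The dimension $\delta$ of $\mathcal F_\Gamma(M)$ is the same for all generic $M$. Generic points of $\mathcal A_n$ are Zariski dense in $\mathcal F_\Gamma(M)$. If $M$ is a generic POMDP, then the POMDPs in $\mathcal F_\Gamma(M)$ near $M$ form a real manifold of dimension $\delta$.*

*Proof.* By Hilbert's basis theorem, finitely many histories decide equivalence for all pairs of models. Their likelihoods define a polynomial map $\Phi$ over $\mathbb Q$ with $\mathcal F_\Gamma(M)=\Phi^{-1}(\Phi(M))$. Let $D$ be the dimension of its image, and put $\delta=\dim\mathcal A_n-D$. The field $K=\mathbb Q(\Phi(M))$ has transcendence degree $D$.

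Each component of the fibre has some dimension $\delta'\ge\delta$. It contains a dense set of points $M'$ of transcendence degree $\delta'$ over $K$. Since $K\subseteq\mathbb Q(M')$, such a point has transcendence degree $D+\delta'$ over $\mathbb Q$. So $\delta'=\delta$ and $M'$ is generic.

Finally, a generic POMDP is interior to the set of POMDPs, and the Jacobian of $\Phi$ has its maximal rank $D$ there. The constant rank theorem gives the last claim. ∎

## 4 Identifiability within the Class

**Definition 6 (Folded quotients and rank).** A partition $P$ of $Z$ is *folded* if any two edges with the same label have their sources in a common block exactly when they have their targets in a common block. The quotient $\Gamma/P$ has the blocks as vertices, and edges with equal labels and endpoints are merged. Its cycle rank is
$$\rho(P)=|E(\Gamma/P)|-|P|+1.$$
The *rank* $r(\Gamma)$ is the minimum of $\rho(P)$ over folded partitions. A folded quotient that attains it is *optimal*.

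The partition with one block is folded, so $r(\Gamma)\le N$.

**Theorem 7 (Number of unidentified parameters).** *For every memory graph,*
$$u_n(\Gamma)=(N-r(\Gamma))\,n^2+O(n).$$
*If $r(\Gamma)=N$, then $u_n(\Gamma)=O(1)$. The constants depend only on $\Gamma$ and $N$.*

The proof is in Appendix S2. For the lower bound, each block of a quotient contributes a free gauge matrix and each edge imposes one matrix equation. The theorem says that this count is sharp for the best quotient.

**Theorem 8 (Closure).** *Every memory graph $\Gamma$ has an optimal quotient $\Gamma^*$, computable in deterministic polynomial time, with the following property. There is an $n_0$, polynomial in $|E|$ and $N$, such that for all $n\ge n_0$, all generic $M\in\mathcal A_n$ and all $M'\in\mathcal F_\Gamma(M)$,*
$$L_{M'}(h)=L_M(h)\quad\text{for every history }h\text{ spelled by }\Gamma^*.$$

We construct $\Gamma^*$ in §5 and prove the theorem in §6. Say that a graph *carries* a policy if it spells every history the policy supports.

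**Corollary 9 (Off-policy identification).** *Let $\pi$ and $\pi'$ have memory graphs $\Gamma$ and $\Gamma'$. For all large $n$ and every generic $n$-state POMDP $M$:*

1. *If $\Gamma^*$ carries $\pi'$, then $\pi$ identifies the law of $\pi'$.*
2. *If no optimal quotient of $\Gamma$ carries $\pi'$, then $\pi$ does not identify the law of $\pi'$.*

*If $\Gamma$ has only one optimal quotient, these cases are exhaustive, and $\pi$ identifies $M$ if and only if $r(\Gamma)=N$.*

*Proof.* Part 1 is Theorem 8, and part 2 is proved in Appendix S3. If $r(\Gamma)<N$, then Theorem 7 and Lemma 5 give inequivalent POMDPs in $\mathcal F_\Gamma(M)$. If $r(\Gamma)=N$, then the one-vertex quotient is optimal and spells every history. By uniqueness it is $\Gamma^*$. ∎

### 4.1 The freight planner

The actions are *lane* and *detour*, and the observations are *on time* and *late*, so $N=4$.

With a one-period detour, $\Gamma$ has two vertices and each letter labels one edge. It is its own unique optimal quotient, of rank 3. Thus $n^2+O(n)$ parameters are unidentified.

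With a three-period detour, both detour letters lead along $z_1\to z_2\to z_3\to z_0$. There are three cases for a folded partition.

- If $z_1,z_2,z_3$ lie in distinct blocks, there are 8 edges and at most 4 blocks, so $\rho\ge5$.
- If they lie in two blocks, folding forces the blocks to be $\{z_1,z_3\}$ and $\{z_2,z_0\}$, so $\rho=5$.
- If they lie in one block, it also contains $z_0$, so $\rho=4$.

The closure has one vertex, and this planner identifies every generic POMDP with enough states.

## 5 Computing the Closure

### 5.1 Subspaces in place of partitions

For a subspace $U\subseteq\mathbb C^Z$ that contains the constants, define
$$R_x(U)=\{u\circ s+u'\circ t:u,u'\in U\}\subseteq\mathbb C^{E_x},\qquad \rho(U)=1+\sum_x\dim R_x(U)-\dim U.$$
Let $\mathbb C^P$ denote the functions constant on the blocks of $P$. If $P$ is folded, then $R_x(\mathbb C^P)$ consists of all functions on the $x$-edges of $\Gamma/P$. So $\rho(\mathbb C^P)=\rho(P)$.

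We have $R_x(U+U')=R_x(U)+R_x(U')$ and $R_x(U\cap U')\subseteq R_x(U)\cap R_x(U')$. Hence $\rho$ is submodular:
$$\rho(U+U')+\rho(U\cap U')\le\rho(U)+\rho(U').$$
Its minimizers are therefore closed under sums. Let $U^*$ be the largest one. It is invariant under all automorphisms of $\mathbb C$, so it has a rational basis.

We also need a vector-valued version. Let $V=\mathbb C^n$, and let $\mathcal U$ be a space of functions $Z\to V$ that contains the constants. Put
$$R^B_x(\mathcal U)=\{u\circ s+B_x(u'\circ t):u,u'\in\mathcal U\},\qquad \rho_B(\mathcal U)=n+\sum_x\dim R_x^B(\mathcal U)-\dim\mathcal U.$$
This function is also submodular.

**Lemma 10.** *Suppose that $B$ is generic, or that every $B_x$ is $I$. Then $\rho_B(\mathcal U)\ge n\rho(U^*)$, and equality implies $\mathcal U\subseteq U^*\otimes V$.*

*Proof.* First let $B_x=I$. Let $U_i$ be the space of $i$-th coordinates of those members of $\mathcal U$ whose first $i-1$ coordinates vanish. Each $U_i$ contains the constants. Filtering $R^B_x(\mathcal U)$ in the same way gives
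$$\dim\mathcal U=\sum_i\dim U_i,\qquad \dim R_x^B(\mathcal U)\ge\sum_i\dim R_x(U_i).$$
So $\rho_B(\mathcal U)\ge\sum_i\rho(U_i)\ge n\rho(U^*)$. Equality makes each $U_i$ a minimizer, and then $\dim\mathcal U\le n\dim U^*$.

Now fix integers $k$ and $k_x$. Consider the tuples $B$ that admit some $\mathcal U$ with $\dim\mathcal U=k$ and $\dim R^B_x(\mathcal U)\le k_x$ for all $x$. They form a Zariski-closed set defined over $\mathbb Q$, because Grassmannians are projective. If this set contains a generic tuple, it contains the identity tuple. Both conclusions above therefore hold for generic $B$.

The space $U^*\otimes V$ attains equality. If $\mathcal U$ does too, then so does their sum, by submodularity. The dimension bound forces the sum to be $U^*\otimes V$. ∎

**Lemma 11 (Multiplication).** *Let $B$ be as in Lemma 10. Let $(g_z)$ be invertible matrices, and put $D_e=g_{s(e)}^{-1}B_xg_{t(e)}$ for $e\in E_x$. Suppose that*

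- *every entry of $z\mapsto g_z^{-1}$ lies in $U^*$, and*
- *each $R_x(U^*)$ is closed under multiplication by the entries of $e\mapsto D_e$.*

*Then $U^*$ is closed under multiplication by the entries of $z\mapsto g_z$.*

*Proof.* Let $\mathcal U=\{z\mapsto g_zu(z):u\in U^*\otimes V\}$. It has dimension $n\dim U^*$, and it contains the constants by the first hypothesis. On an edge $e\in E_x$,
$$g_{s(e)}u(s(e))+B_xg_{t(e)}u'(t(e))=g_{s(e)}\bigl[u(s(e))+D_eu'(t(e))\bigr].$$
By the second hypothesis the bracket, as a function of $e$, lies in $R_x(U^*)\otimes V$. Hence $\rho_B(\mathcal U)\le n\rho(U^*)$, and Lemma 10 gives $\mathcal U\subseteq U^*\otimes V$. ∎

Call a folded partition $P$ *compatible* if $U^*$ is closed under multiplication by $\mathbb C^P$. The one-block partition is compatible, and so is the common refinement of two compatible partitions. Let $P^*$ be the finest compatible partition. The *closure* is $\Gamma^*=\Gamma/P^*$.

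**Proposition 12.** $\rho(U^*)=\rho(P^*)=r(\Gamma)$.

*Proof.* Clearly $\rho(U^*)\le r(\Gamma)\le\rho(P^*)$. Suppose that $\rho(U^*)<\rho(P^*)$, and put $U_0=\mathbb C^{P^*}\subseteq U^*$. By counting dimensions, the map
$$U^*/U_0\longrightarrow\bigoplus_xR_x(U^*)/R_x(U_0),\qquad\varphi\mapsto\varphi\circ t-\varphi\circ s,$$
has a nonzero kernel. So there is $\varphi\in U^*\setminus U_0$ for which $\varphi(t(e))-\varphi(s(e))$ depends only on the image of $e$ in $\Gamma^*$.

Since $P^*$ is folded, on each $E_x$ this difference can be written both as $k\circ s$ and as $k'\circ t$, with $k,k'\in U_0$. It therefore multiplies $R_x(U^*)$ into itself. Apply Lemma 11 with $n=2$, $B_x=I$ and
$$g_z=\begin{pmatrix}1&\varphi(z)\\0&1\end{pmatrix}.$$
It gives $\varphi U^*\subseteq U^*$.

Now split each block of $P^*$ by the value of $\varphi$. The result is folded, because $\varphi$ has equal increments on edges with the same image in $\Gamma^*$. It is compatible and strictly finer than $P^*$, a contradiction. ∎

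### 5.2 A polynomial-time procedure

For a linear space $\mathcal B$ of maps $Y\to R$, let $\mathcal BY'$ be the span of the images of a subspace $Y'$. The *deficiency* of $\mathcal B$ is $\operatorname{def}\mathcal B=\max_{Y'}(\dim Y'-\dim\mathcal BY')$. We use the following results on noncommutative rank.

**Fact 13** (Fortin and Reutenauer, 2004; Derksen and Makam, 2018; Ivanyos et al., 2018). *For every $d\ge\max(\dim Y,\dim R)$, the least kernel dimension of an element of $\mathcal B\otimes\mathbb C^{d\times d}$ is $d\cdot\operatorname{def}\mathcal B$. If $\mathcal B$ is given by a rational basis, a subspace attaining the deficiency can be found in deterministic polynomial time.*

Let $N'$ be the number of letters that occur in $\Gamma$, and let $m=|Z|$. Let $\mathcal B_\Gamma$ be spanned by the maps $u\mapsto u\circ s|_{E_x}$ and $u\mapsto u\circ t|_{E_x}$, viewed as maps from $\mathbb C^Z$ to $\bigoplus_x(\mathbb C^{E_x}/\text{constants})$. They all kill the constants. For $U$ containing the constants,
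$$\dim U-\dim\mathcal B_\Gamma U=1+N'-\rho(U),\qquad\text{so}\qquad\operatorname{def}\mathcal B_\Gamma=1+N'-r(\Gamma).\tag{2}$$

**Corollary 14 (Procedure).** *The following steps compute $\Gamma^*$ in polynomial time.*

1. *Find a subspace attaining the deficiency of $\mathcal B_\Gamma\otimes\mathbb C^{m\times(m+1)}$. It equals $U^*\otimes\mathbb C^{m+1}$.*
2. *Solve for the algebra $\{\varphi:\varphi U^*\subseteq U^*\}$. It equals $\mathbb C^{P_0}$ for a partition $P_0$.*
3. *Starting from $P_0$, merge two blocks whenever folding requires it.*

*Proof.* In step 1, a subspace has the same image as the smallest space $U\otimes\mathbb C^{m+1}$ containing it, namely $\mathcal B_\Gamma U\otimes\mathbb C^m$. So a maximizer has that form, with $U$ maximizing
$$m(\dim U-\dim\mathcal B_\Gamma U)+\dim U.$$
Such a $U$ contains the constants, so $1\le\dim U\le m$. By (2) it is $U^*$.

In step 2, every unital subalgebra of $\mathbb C^Z$ comes from a partition. Step 3 returns the finest folded coarsening of $P_0$, which is $P^*$. ∎

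## 6 Identification on the Closure

Put $Y=\mathbb C^Z/U^*$ and $R_x=\mathbb C^{E_x}/R_x(U^*)$. Let $S_x,T_x:Y\to R_x$ be induced by composition with $s$ and $t$. These maps are defined over $\mathbb Q$. Since $U^*$ is the largest minimizer,
$$\sum_x\dim(S_xY'+T_xY')\ge\dim Y'+1\qquad\text{for every nonzero subspace }Y'\subseteq Y.\tag{3}$$
In particular, the maps $S_x$ and $T_x$ have no common kernel. We apply them entrywise to matrices with entries in $Y$.

**Lemma 15 (Rigidity).** *There is an $n_0$, polynomial in $|E|$ and $N$, with the following property. Let $n\ge n_0$, let $B$ be generic, and fix a letter $x_0$. Suppose that an $n\times n$ matrix $X$ over $Y$ and a row vector $\psi$ over $R_{x_0}$ satisfy*
$$X\mathbf 1=0,\qquad(S_xX)B_x-B_x(T_xX)=\begin{cases}\mathbf 1\psi&\text{if }x=x_0,\\0&\text{otherwise.}\end{cases}\tag{4}$$
*Then $X=0$ and $\psi=0$.*

The proof is in Appendix S1. We use the lemma by perturbing one matrix of the true model in the direction $\mathbf 1\phi$, for a row vector $\phi$. Every gauge fixes $\mathbf 1$, so an alternative model can follow this perturbation only by solving (4).

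*Proof of Theorem 8.* Proposition 12 and Corollary 14 show that $\Gamma^*$ is optimal and computable. It remains to show that the gauge $g$ of each $M'\in\mathcal F_\Gamma(M)$ is constant on the blocks of $P^*$. Equation (1) then telescopes along every path of $\Gamma^*$. Constancy on blocks is a polynomial condition on $M'$ by Lemma 4, so by Lemma 5 we may assume that $M'$ is generic.

Fix a letter $x_0$ and a row vector $\phi$. The entries of $B$ are algebraically independent. So there is a derivation $\partial$ of the field $\mathbb C$ with $\partial B_{x_0}=\mathbf 1\phi$ and $\partial B_x=0$ for $x\ne x_0$.

Put $X_z=g_z^{-1}\partial g_z$. Differentiating (1) gives $X_z\mathbf 1=0$ and
$$X_{s(e)}B'_x-B'_xX_{t(e)}=g_{s(e)}^{-1}(\partial B_x)g_{t(e)}-\partial B'_x\qquad(e\in E_x).$$
The first term on the right is $\mathbf 1\phi\,g_{t(e)}$ if $x=x_0$, and zero otherwise. The second term is constant on $E_x$, so it vanishes in $R_x$.

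Let $\bar X$ and $\bar g$ be the images of $X$ and $g$ as matrices over $Y$. Then $\bar X$ satisfies (4) for the generic tuple $B'$, with $\psi=\phi\,(T_{x_0}\bar g)$. Lemma 15 gives $\psi=0$. Since $\phi$ and $x_0$ were arbitrary, $T_x\bar g=0$ for every $x$.

By (1) we have $(S_x\bar g)B'_x=B_x(T_x\bar g)$, so $S_x\bar g=0$ as well. Hence $\bar g=0$, which says that the entries of $z\mapsto g_z$ lie in $U^*$. Exchanging the generic models $M$ and $M'$ shows the same for $z\mapsto g_z^{-1}$.

Lemma 11 now applies, with $D_e=B'_x$. Let $P$ be the partition of $Z$ by the value of $g_z$. The entries of $g$ generate the algebra $\mathbb C^P$, so $U^*$ is closed under multiplication by $\mathbb C^P$. The partition is folded because $g_{t(e)}=B_x^{-1}g_{s(e)}B'_x$. So $P$ is compatible, and $P^*$ refines it. ∎

## 7 Applications

### 7.1 The memory an identifying policy needs

The following test holds for every $n$ and does not require a unique optimal quotient.

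**Proposition 16 (Cycle test).** *If the letter-count vectors of the directed cycles of $\Gamma$ span $\mathbb R^\Sigma$, then $\pi$ identifies every generic POMDP of every size.*

*Proof.* Consider the linear system
$$X_{s(e)}B'_x+W_x=B'_xX_{t(e)}\qquad(e\in E_x)$$
in unknown matrices $X_z$ and $W_x$. When every $B'_x$ is $I$, summing around cycles gives $W=0$, so $X$ is constant. Constant $X$ gives an $n^2$-dimensional space of solutions for every $B'$. So for generic $B'$ there are no others.

As in §6, we may take $M'\in\mathcal F_\Gamma(M)$ generic. For any matrix $J$, choose a derivation with $\partial B_x=JB_x-B_xJ$. Differentiating (1) shows that
$$X_z=g_z^{-1}(\partial g_z-Jg_z),\qquad W_x=\partial B'_x$$
solve the system. Hence $X_z\mathbf 1=-g_z^{-1}J\mathbf 1$ does not depend on $z$. As $J\mathbf 1$ is arbitrary, $g$ is constant. Every letter occurs in $\Gamma$, so $M'$ agrees with $M$ on all histories. ∎

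**Corollary 17 (Least memory).** *Let $|O|\ge2$. The least number of states of a strongly connected deterministic controller that identifies every generic POMDP of every size is*
$$\left\lceil\frac{|A||O|-1}{|O|-1}\right\rceil.$$

*Proof.* A deterministic controller with $m$ states has $m|O|$ edges, so $r(\Gamma)\le\rho(\mathbb C^Z)\le m(|O|-1)+1$. Theorem 7 gives the lower bound.

For the construction, put $j=\lceil(|A|-1)/(|O|-1)\rceil$, and fix an action $a_1$ and an observation $o_1$.

- States $y_0,\dots,y_j$ play $a_1$. Observation $o_1$ permutes them cyclically, and every other observation fixes $y_0$.
- Each other action is played by one further state, which always returns to $y_0$.
- The remaining $j(|O|-1)\ge|A|-1$ transitions are chosen to reach all the further states.

This controller has $|A|+j$ states, which is the stated number. Each letter of $a_1$ forms a cycle on its own. Every other letter lies on a cycle whose remaining letters belong to $a_1$. So Proposition 16 applies. ∎

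With $k$ actions and binary feedback, the least memory is $2k-1$.

### 7.2 Switching rules for bandits

Consider $k\ge2$ arms played in cyclic order, with observations *win* and *loss*, so that $N=2k$. The controller counts the losses on the current arm and ignores wins. Each rule below has a unique optimal quotient.

| Rule for leaving an arm | Rank | Closure | Unidentified parameters, large $n$ |
|---|---|---|---|
| At the first loss | $k+1$ | $\Gamma$ itself | $(k-1)n^2+O(n)$ |
| At the second loss | $2k$ | one vertex | none |
| Arm 1 at the third loss, others at the first | $k+2$ | $k-1$ vertices | $(k-2)n^2+O(n)$ |

Under the first rule each letter labels one edge, so merging vertices only raises the cycle rank.

Under the second rule, suppose that a folded partition separates the two states of exactly $i\ge1$ arms. It has $2k+2i$ edges. For every other arm, folding contracts both of its loss edges, which leaves at most $2i$ blocks. So $\rho\ge2k+1$. If $i=0$, there is one block and $\rho=2k$.

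Under the third rule, the case analysis of §4.1 gives $\rho\ge k+3$ unless the three states of arm 1 merge with the state of arm 2. Merging exactly these four states gives $\rho=k+2$. The data then identify the effect of leaving arm 1 after a win, which the rule never does.

None of the three rules passes the cycle test, so the positive conclusions rest on Theorem 8.

## 8 Limitations

The characterization is incomplete when several quotients are optimal. Corollary 9 does not decide a target that is carried by some optimal quotient but not by $\Gamma^*$. If $r(\Gamma)=N$, the closure has more than one vertex and the cycle test fails, we prove only that the number of unidentified parameters is bounded. We conjecture that identification holds in that case too.

The alternative models are arbitrary, but the true model must be generic. This excludes a null set that contains the RDPs themselves and the processes that never terminate. The alternatives may not have more states than the truth, since a larger model could store the policy's memory and deviate off its support. We give no sample complexity bounds, and we do not treat policies with transient or infinite memory.

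## 9 Conclusion

For a generic episodic POMDP, the rank of the behaviour policy's memory graph determines to leading order how many parameters the data identify. An optimal quotient of that graph, computable in polynomial time, gives histories whose likelihoods are identified exactly, including histories the policy never generates. When the optimal quotient is unique, it decides off-policy identification for every recurrent finite-memory target. Tied quotients and finite-sample rates remain open.

---

# Supplementary Materials

## S1 Proof of Lemma 15

If $Y=0$ the claim is immediate, so let $k=\dim Y\ge1$. Each step below shows that a linear system has zero kernel for generic matrices. It suffices each time to exhibit one choice of matrices with zero kernel.

**Step 1: independent matrices on the two sides.** We claim that there is a $d_0$ with the following property. Let $C$ and $D$ be jointly generic tuples of sizes $d\ge d_0$ and $d'\ge1$. Then, for every letter $x_0$, the system
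$$(S_xX)D_x-C_x(T_xX)=\begin{cases}\mathbf 1\psi&\text{if }x=x_0,\\0&\text{otherwise,}\end{cases}\tag{5}$$
in a $d\times d'$ matrix $X$ over $Y$ and a row vector $\psi$ has only the zero solution.

Let $\mathcal B$ be spanned by the $S_x$ and $T_x$, viewed as maps into $\bigoplus_xR_x$. Take a nonzero subspace of $Y\otimes\mathbb C^{k+1}$, and let $Y'\otimes\mathbb C^{k+1}$ be the smallest space of that form containing it. Its image under $\mathcal B\otimes\mathbb C^{k\times(k+1)}$ is $\mathcal BY'\otimes\mathbb C^k$. By (3), this image has dimension at least
$$k(\dim Y'+1)\ge(k+1)\dim Y'.$$
So the deficiency is zero. By Fact 13, for every large $\ell$ there are $k\ell\times(k+1)\ell$ matrices $P_x$, $Q_x$ such that
$$\bigoplus_x\,(S_x\otimes P_x+T_x\otimes Q_x)\tag{6}$$
is injective.

Given a large $d$, take $\ell=\lceil d/(k+1)\rceil$, so that $k\ell\le d-1$. Deleting columns and adding rows preserves injectivity, so we may take $P_x$ and $Q_x$ of size $(d-1)\times d$. After a small perturbation every $P_x$ has rank $d-1$. After a change of basis, $P_{x_0}\mathbf 1=0$.

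Choose $C_x$ with $Q_x=-P_xC_x$, and let $D_x=I$. Multiplying (5) on the left by $P_x$ puts each column of $X$ in the kernel of (6). Hence $X=0$, and then $\psi=0$.

**Step 2: the homogeneous system.** We claim that there is an $n_1\ge d_0$ such that, for $n\ge n_1$ and generic $B$, system (4) with $\psi=0$ forces $X=0$.

Split the $n$ coordinates into at least $2d_0N+1$ blocks, each of size between $d_0$ and $2d_0$. Let $C_x$ be block diagonal, with jointly generic blocks $C_x^i$. For each block $j$, assign to every pair $(x,l)$, where $x$ is a letter and $l$ is a coordinate of block $j$, a different block $i=i(j,x,l)\ne j$.

Define $H_x$ by setting its $(i(j,x,l),j)$ block equal to $\mathbf 1e_l^\top$, where $e_l$ is the $l$-th unit vector. All other blocks of $H_x$ are zero. Each position $(i,j)$ is then used by at most one letter.

Suppose that the system has a nonzero solution at $B=C+\varepsilon H$ for every $\varepsilon$. Then it has a solution $X^0+\varepsilon X^1+\cdots$ that is polynomial in $\varepsilon$, with $X^0\ne0$.

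At order zero, Step 1 shows that $X^0$ is block diagonal. Hence $X^0_{ii}\mathbf 1=0$ for every $i$. At order one, position $(i,j)$ with $i\ne j$ reads
$$(S_xX^1_{ij})C^j_x-C^i_x(T_xX^1_{ij})=(H_x)_{ij}(T_xX^0_{jj})-(S_xX^0_{ii})(H_x)_{ij}.$$
The last term vanishes because $X^0_{ii}\mathbf 1=0$.

For $i=i(j,x,l)$, the right side is $\mathbf 1e_l^\top(T_xX^0_{jj})$ for the letter $x$ and zero for all other letters. This is an instance of (5), so $e_l^\top(T_xX^0_{jj})=0$. As $j$, $x$ and $l$ were arbitrary, $T_xX^0=0$ for all $x$. The order-zero equations then give $S_xX^0=0$. So $X^0=0$ by (3), a contradiction.

**Step 3: the full system.** Let $n\ge n_0=2n_1$. Take $B$ block diagonal, with two jointly generic blocks of size at least $n_1$. The two off-diagonal positions of (4) are instances of (5). So the off-diagonal blocks of $X$ vanish, and so do both parts of $\psi$. Step 2 then applies to each diagonal block and gives $X=0$.

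The threshold in Fact 13 makes $d_0$ polynomial in $|E|$, and $n_0=O(d_0^2N)$. ∎

## S2 Proof of Theorem 7

Write $r=r(\Gamma)$ and $\delta=\dim\mathcal F_\Gamma(M)$.

**Lower bound.** Let $P$ be an optimal folded partition. Take as unknowns the tuple $B'$ and, for each block, one invertible matrix fixing $\mathbf 1$. These have $Nn^2+|P|(n^2-n)$ coordinates.

Equation (1) imposes $n^2$ conditions for each edge of $\Gamma/P$, and $B'=B$, $g=I$ is a solution. So the solution set has dimension at least
$$\bigl(N+|P|-|E(\Gamma/P)|\bigr)n^2-|P|n=(N-r+1)n^2-|P|n.$$
By Lemma 4 it maps injectively into $\mathcal F_\Gamma(M)$.

**Upper bound.** In this section, $S_x$ and $T_x$ denote the generators of $\mathcal B_\Gamma$. By Lemma 5, $\delta$ is the dimension of the tangent space to $\mathcal F_\Gamma(M)$ at $M$. Let $(\dot\alpha,\dot B)$ be a tangent vector, and let $X=\dot g$ be the derivative of the gauge along it. Then
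$$\dot\alpha=\alpha X_{z_0},\qquad X_z\mathbf 1=0,\qquad X_{s(e)}B_x+\dot B_x=B_xX_{t(e)}.$$
So the tangent vector is determined by $X$ and by the matrices $\dot B_x$ of the $N-N'$ unused letters. Moreover,
$$(S_xX)B_x=B_x(T_xX)\qquad\text{for all }x.\tag{7}$$

Put $\Delta=\operatorname{def}\mathcal B_\Gamma$. By Fact 13, for some fixed $d$ there is a map of the form (6), with $d\times d$ matrices, whose kernel has dimension $\Delta d$. We may take every $P_x$ invertible. The system $(S_xX)D_x=C_x(T_xX)$ then has kernel dimension $\Delta d^2$ at $C_x=-P_x^{-1}Q_x$ and $D_x=I$. So its kernel has dimension at most $\Delta d^2$ for jointly generic $C$ and $D$.

Evaluate (7) at a block diagonal $B$ with $\lfloor n/d\rfloor$ jointly generic blocks of size $d$ and at most one smaller block. The system splits over pairs of blocks. Each pair of distinct full blocks contributes at most $\Delta d^2$ to the kernel. The remaining pairs involve $O(n)$ unknowns in total.

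Hence (7) has kernel dimension at most $\Delta n^2+O(n)$ for generic $B$. By (2),
$$\delta\le(\Delta+N-N')n^2+O(n)=(N-r+1)n^2+O(n).$$
Subtracting $n^2-n$ from both bounds gives the formula.

**The case $r=N$.** Every letter now occurs in $\Gamma$. Regard $S_x$ and $T_x$ as maps on $Y=\mathbb C^Z/\text{constants}$. By (2), their span has deficiency zero. Let $f_n$ be the dimension, for generic $B$, of the space of $n\times n$ matrices over $Y$ that satisfy (7) and $X\mathbf 1=0$. Constant families $X$ account for $n^2-n$ tangent directions, so $u_n(\Gamma)\le f_n$.

For large $n$, Fact 13 gives an injective map (6) with all $P_x$ and $Q_x$ invertible of size $n$. So for generic $B$, neither the column system $S_xy=B_xT_xy$ nor the row system $(S_xy)B_x=T_xy$ has a nonzero solution.

Evaluate the system of size $n+1$ at the matrices $B_x\oplus1$. The off-diagonal blocks of a solution vanish, and $X\mathbf 1=0$ then forces its last diagonal entry to vanish. Hence $f_{n+1}\le f_n$ for all large $n$, and $u_n(\Gamma)$ is bounded. ∎

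## S3 Proof of Corollary 9, Part 2

Suppose that $\pi$ identifies the law of $\pi'$ at a generic POMDP $M$. Let $\Gamma''$ be the memory graph obtained by gluing $\Gamma$ and $\Gamma'$ at their start vertices $z_0$ and $z_0'$.

The POMDPs in $\mathcal F_\Gamma(M)$ near $M$ correspond to the real solutions $(B',g)$ of (1) near $(B,I)$. These equations do not involve $\alpha$. By assumption, each such POMDP also has a gauge $g'$ for $\Gamma'$. The formula $g'_z=G_z(G'_z)^{-1}$ of Lemma 4 shows that $g'$ is a rational function of $B$ and $B'$ alone. Both gauges produce $\alpha'$, so
$$\alpha\,(g_{z_0}-g'_{z'_0})=0.$$

Real solutions whose coordinates are algebraic over $\mathbb Q(B)$ are dense among all real solutions, by the Tarski transfer principle. The coordinates of $\alpha$ are linearly independent over the algebraic closure of $\mathbb Q(B)$. So $g_{z_0}=g'_{z'_0}$ at those solutions, and by continuity at all solutions near $(B,I)$.

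The two gauges therefore glue to a gauge for $\Gamma''$. By Lemma 5, $u_n(\Gamma'')\ge u_n(\Gamma)$. If $n$ is large, Theorem 7 gives $r(\Gamma'')\le r(\Gamma)$.

Take an optimal quotient of $\Gamma''$. It is strongly connected and carries $\pi'$. The image of $\Gamma$ in it is a folded quotient of $\Gamma$, so its cycle rank is at least $r(\Gamma)$. A proper connected subgraph of a strongly connected graph has strictly smaller cycle rank, because every omitted edge lies on a cycle. Hence the image of $\Gamma$ is the whole quotient. It is an optimal quotient of $\Gamma$ that carries $\pi'$. ∎
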